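# Age of Information: Limits of Index Scheduling for Stochastic Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Age of information* measures how stale a receiver's knowledge is. We consider a base-station without buffers that updates one of $N$ users per slot, with independent Bernoulli arrivals of rates $p_i\in(0,1)$. Hsu derived the Whittle index for this network and asked when the resulting algorithm is optimal. We show that it minimizes the total average age if and only if all rates are equal. If $N\ge3$ and the rates are not all equal, then *no* index algorithm is optimal, even one tailored to the network.

To quantify the loss, we fix $N$ and the user weights and scale all rates by $\epsilon$. For $N\ge3$ and unequal rates, the smallest additive gap of an index algorithm is $\Theta(\epsilon^2)$, and a linear index attains this order. The Whittle index has gap $\Theta(1)$ unless the weights are proportional to $p_i^2$.

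For two users we construct an optimal index. It shows that the Whittle index is optimal at every $\epsilon$ exactly when the weights are proportional to $p_i^2$ and $p_1/p_2=k/l$ for positive integers with $|k-l|\le2$.

## I. Introduction

Navigation, monitoring and control systems act on the latest status they have received. The *age of information* [1], the time since that status was generated, has become a standard criterion for networks that serve such systems. When several users share a channel, their ages depend on which packet is sent when several are available.

Hsu [2] studied this question for a base-station (BS) that receives packets at random and discards those it cannot send at once. Using Whittle's relaxation of restless bandits [3], he obtained the index $x^2/2-x/2+x/p$ for a user with age $x$ and arrival rate $p$. His two-user experiments show that the index algorithm is close to optimal. His paper ends by asking for a regime in which it is optimal.

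This paper addresses that question and a second one: how much can be gained by replacing the Whittle index with any other index?

### A. Contributions

We allow positive weights $w_i$ and assume throughout that $0<p_i<1$. We write $p_i=\epsilon\rho_i$ with $0<\epsilon\le1$. The *gap* of an algorithm is its average age minus the minimum average age. All implied constants may depend on $N$, the $\rho_i$ and the $w_i$.

First, we prove a lower bound for all index algorithms. If $N\ge3$ and the rates are not all equal, every index algorithm has gap at least $c\epsilon^2$, for every $\epsilon\in(0,1]$ (Theorem 5). This order is tight, because the linear index $w_ix/p_i$ always has gap $O(\epsilon^2)$ (Theorem 6).

Second, we show that the lower bound needs three users. For two users we construct an optimal index, in which the linear index of one user receives a bounded correction (Theorem 8).

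Third, we determine the order of the gap of the Whittle index algorithm in every case (Theorem 11):

| Network | Gap |
|---|---|
| $w_i/p_i^2$ not all equal | $\Theta(1)$ |
| $w_i\propto p_i^2$, $N\ge3$, rates not all equal | $\Theta(\epsilon^2)$ |
| $w_i\propto p_i^2$, $N=2$, $p_1/p_2=k/l$ with $\lvert k-l\rvert\le2$ | $0$ |
| $w_i\propto p_i^2$, $N=2$, any other ratio | $\Theta(\epsilon^2)$ as $\epsilon\to0$ |
| Equal rates and equal weights | $0$ |

The minimum age has order $1/\epsilon$, so these results are consistent with the experiments in [2]. However, the part of the age caused by contention has order one. In the first row, the Whittle index inflates that part by a constant factor.

### B. Related works

The closest works are [4] and [5]. For the present model, Hsu, Modiano and Duan [4] prove that a switch-type algorithm is optimal and approximate it by truncated value iteration. They also prove that the Whittle index algorithm is optimal for identical users [4, Lemma 21], which is the last row of the table.

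Tripathi and Modiano [5] assume that fresh packets are always available. For reliable channels, they prove that the Whittle index is optimal for two users and that some index is optimal for three. They give a numerical four-user example with nonlinear costs in which the Whittle index is suboptimal, and they propose stochastic arrivals as an extension. Our results show that neither of their optimality statements extends to stochastic arrivals.

Lower bounds and constant-factor guarantees for this and related models appear in [6]–[8]. They do not decide exact optimality. Asymptotic optimality in the sense of [9] is proved for related models in [10], [11], where the number of channels grows with the number of users. Niño-Mora [12] extends the index of [2] to nonlinear costs and unreliable channels.

We use the vanishing-discount method of [13] and a shifted version of the post-action age of [2]. The linear index is the Lagrangian index, in the sense of [14], [15], evaluated at price zero.

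## II. System overview

### A. Network model

There are $N\ge2$ users and slots $t=0,1,\dots$. In each slot a packet for user $i$ arrives with probability $p_i\in(0,1)$, independently over users and slots. Let $q_i=1-p_i$, and let $S(t)$ be the set of users with an arrival.

After seeing $S(t)$, the BS chooses $D(t)\in S(t)\cup\{0\}$, where $0$ means idling. The chosen packet is delivered and all others are dropped. A *scheduling algorithm* $\theta$ may be randomized and history dependent. It is *non-idling* if $D(t)\ne0$ whenever $S(t)\neq\emptyset$.

### B. Age of information model

Let $\mathbf X(t)\in\{1,2,\dots\}^N$ be the ages before the decision in slot $t$, with $\mathbf X(0)$ fixed. Write $\mathbf x^{(d)}$ for $\mathbf x$ with coordinate $d$ set to zero, and let $\mathbf x^{(0)}=\mathbf x$. The *post-action age* $\mathbf Y(t)$ and the next age are
$$\mathbf Y(t)=\mathbf X(t)^{(D(t))},\qquad \mathbf X(t+1)=\mathbf Y(t)+\mathbf 1 .$$
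We set $\mathbf Y(-1)=\mathbf X(0)-\mathbf 1$ and $\|\mathbf x\|=\max_i x_i$.

### C. Problem formulation

The *average age* of $\theta$ is
$$\mathscr A(\theta)=\limsup_{T\to\infty}\frac1T\,E_\theta\Big[\sum_{t=0}^{T-1}\sum_{i=1}^N w_iX_i(t)\Big].$$
The total age studied in [2] is the case $w_i=1$. Let $\mathscr A^*=\inf_\theta\mathscr A(\theta)$, and let $\Delta(\theta)=\mathscr A(\theta)-\mathscr A^*$ be the gap.

**Definition 1.** An *index algorithm* is given by functions $f_i:\{1,2,\dots\}\to\mathbb R$. Whenever $S(t)\ne\emptyset$, it updates the user in $S(t)$ with the largest $f_i(X_i(t))$, breaking ties by a fixed order of the users. The functions need not be monotone, and they may depend on all parameters of the network.

The Whittle index algorithm $\theta_W$ of [2] and the *linear index algorithm* $\theta_L$ use, respectively,
$$I_i(x)=w_i\Big(\frac{x^2}2-\frac x2+\frac x{p_i}\Big),\qquad v_i(x)=\frac{w_ix}{p_i}.$$
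When the age vector $\mathbf x$ is clear, we write $I_i$ and $v_i$ for $I_i(x_i)$ and $v_i(x_i)$.

Fix $N$, the weights and $\rho_i\in(0,1)$, and let $p_i=\epsilon\rho_i$ with $\epsilon\in(0,1]$. Any given network is the case $\epsilon=1$. The letters $c$ and $C$ denote positive constants that depend only on $N$, the $\rho_i$ and the $w_i$. They may change from line to line.

With $a_i=w_i/\rho_i^2$ and $z_i=\epsilon^2v_i$, we have
$$\epsilon^2I_i=\frac{z_i^2}{2a_i}+\Big(1-\frac{p_i}2\Big)z_i.\tag{1}$$
Since $q_i\ge(1-\rho_i)^\epsilon$, the arrival set satisfies
$$P[S=\emptyset]\ge e^{-C\epsilon},\quad \sigma_i:=P[S=\{i\}]\ge c\epsilon,\quad c\epsilon^2\le P[S=\{i,j\}]\le P[|S|\ge2]\le C\epsilon^2.\tag{2}$$

Geometric variables take values in $\{1,2,\dots\}$. A geometric variable $\tau$ with parameter $p$ can be written as $\lceil -\mathcal E/\ln(1-p)\rceil$ for a unit exponential $\mathcal E$. Under this coupling,
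$$E|\tau-\mathcal E/p|\le2.\tag{3}$$

## III. Scheduling algorithm analysis

We first rewrite the average age in terms of dropped packets and estimate the relative cost function of the resulting Markov decision process. These estimates give matching bounds for index algorithms. We then solve the two-user network and characterize the gap of the Whittle index.

### A. The dropped-value problem

Regard $v_i$ as the value of a packet for user $i$. The *dropped value* of a decision is
$$\ell(\mathbf x,S,d)=\sum_{i\in S\setminus\{d\}}v_i(x_i),$$
and $\ell_t$ denotes its value in slot $t$.

Let $L(\mathbf y)=\sum_iv_i(y_i)$ and $A_0=\sum_iw_i/p_i$. In each slot, ageing adds $A_0$ to $L$, and the update removes $\sum_{i\in S(t)}v_i-\ell_t$. Since $p_iv_i=w_ix_i$,
$$E\Big[\sum_iw_iX_i(t)+L(\mathbf Y(t))-L(\mathbf Y(t-1))\Big]=A_0+E[\ell_t].\tag{4}$$

A non-idling algorithm updates user $i$ whenever $S=\{i\}$, and it drops packets only when $|S|\ge2$. Hence
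$$E[X_i(t+1)]\le1+(1-\sigma_i)E[X_i(t)],\qquad E[\ell_t\mid\text{slots before }t]\le C\epsilon\|\mathbf X(t)\|.\tag{5}$$
In particular, $\limsup_tE[X_i(t)]\le1/\sigma_i$. Summing (4), every non-idling algorithm satisfies
$$\mathscr A(\theta)=A_0+\limsup_{T\to\infty}\frac1T\sum_{t<T}E[\ell_t]\le A_0+C.\tag{6}$$

**Theorem 2.** *Let $h$ be a non-negative, non-decreasing function on $\{0,1,\dots\}^N$ with at most linear growth. Suppose that, for some $\gamma$ and all $\mathbf y$, with $\mathbf x=\mathbf y+\mathbf 1$,*
$$h(\mathbf y)+\gamma=E\Big[\min_{d\in S\cup\{0\}}\big\{\ell(\mathbf x,S,d)+h(\mathbf x^{(d)})\big\}\Big].\tag{7}$$
*Define the regret of a decision as the amount by which its term exceeds this minimum, and let $R_t$ be the regret in slot $t$. Then $\mathscr A^*=A_0+\gamma$, and every non-idling algorithm satisfies*
$$\Delta(\theta)=\limsup_{T\to\infty}\frac1T\sum_{t<T}E[R_t].$$

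*Proof.* By (7), $E[\ell_t]=\gamma+E[R_t+h(\mathbf Y(t-1))-h(\mathbf Y(t))]$. Substitute this into (4) and sum. With $H=L+h$,
$$\frac1T\sum_{t<T}\sum_iw_iE[X_i(t)]=A_0+\gamma+\frac1T\sum_{t<T}E[R_t]-\frac{E[H(\mathbf Y(T-1))]-H(\mathbf Y(-1))}T .$$

If $\mathscr A(\theta)<\infty$, then $E\|\mathbf X(T)\|$ is bounded along a subsequence. The last term vanishes along it, so $\mathscr A(\theta)\ge A_0+\gamma$.

For a non-idling algorithm, the last term tends to zero by (5). Since $h$ is non-decreasing, the minimum in (7) is always attained without idling. The algorithm that makes such decisions has zero regret and attains $A_0+\gamma$. ∎

### B. Characterizing the relative cost

Call a user *young* if its age is at most $\lceil2N/\epsilon\rceil$. For $i\ne j$, let
$$\kappa_{ij}=\frac{p_ip_j}{1-q_iq_j}=\Big(\frac1{p_i}+\frac1{p_j}-1\Big)^{-1}.$$
This is the probability that the next packets of users $i$ and $j$ arrive in the same slot. The following theorem shows that this single collision accounts for the interaction between two old users, up to an error independent of their ages.

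**Theorem 3.** *There is a pair $(\gamma,h)$ as in Theorem 2, with $\gamma\ge0$, such that*
$$h(\mathbf y)\le C(\epsilon^{-1}+\|\mathbf y\|).\tag{8}$$
*Moreover, there is a constant $C_0$ such that, whenever all users other than $i$ and $j$ are young,*
$$0\le h(\mathbf y)-\kappa_{ij}\min\{v_i(y_i),v_j(y_j)\}\le C_0/\epsilon.\tag{9}$$

*Proof.* For $0<\beta<1$ and real $\mathbf y\ge\mathbf 0$, let $J_\beta(\mathbf y)$ be the minimum of $E\sum_t\beta^t\ell_t$ when $\mathbf Y(-1)=\mathbf y$. It is finite and satisfies the discounted optimality equation
$$J_\beta(\mathbf y)=E\big[\min_d\{\ell(\mathbf x,S,d)+\beta J_\beta(\mathbf x^{(d)})\}\big].\tag{10}$$

View an algorithm as a rule that maps arrival histories to decisions. Its cost from $\mathbf y$ equals its cost from $\mathbf 0$ plus $\sum_iv_i(y_i)n_i$. Here $n_i\ge0$ is the expected discounted number of packets of user $i$ dropped before its first update. Thus $J_\beta$ is an infimum of non-decreasing affine functions, so it is non-decreasing and concave. By (5), $(1-\beta)J_\beta(\mathbf 0)\le C$. Put $h_\beta=J_\beta-J_\beta(\mathbf 0)$.

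*Growth.* Let $n=\lceil1/\epsilon\rceil$, and take $\beta$ with $\beta^n\ge1/2$. By (2), the first $n$ slots have no arrivals with probability at least $c$. Iterating (10) gives
$$J_\beta(\mathbf 0)\ge\beta^n\big(J_\beta(\mathbf 0)+c\,h_\beta(n\mathbf 1)\big).$$
Since $1-\beta^n\le n(1-\beta)$, we get $h_\beta(n\mathbf 1)\le Cn$. Monotonicity and concavity give $h_\beta(\mathbf y)\le\max\{1,\|\mathbf y\|/n\}\,h_\beta(n\mathbf 1)$. Hence $h_\beta$ satisfies (8).

*Lower bound in (9).* Suppose that the first arrival for $i$ or $j$ occurs in the $\tau$-th slot. With probability $\kappa_{ij}$, independently of $\tau$, both users have an arrival in that slot. At least one of the two packets is then dropped. The decomposition of the cost above gives
$$h_\beta(\mathbf y)\ge E[\beta^{\tau-1}]\,\kappa_{ij}\min\{v_i(y_i),v_j(y_j)\}.$$

*Upper bound in (9).* Assume $v_i(y_i)\ge v_j(y_j)$. Among the arrivals, serve $i$ if it has not yet been updated, otherwise $j$ if it has not yet been updated, and otherwise the lowest-numbered user. Once both $i$ and $j$ have been updated, say after $\tau'$ slots, continue optimally.

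The time $\tau'$ is at most a sum of two geometric variables with parameters $p_i$ and $p_j$. So $E[\tau']\le C/\epsilon$ and $E[\tau'^2]\le C/\epsilon^2$. The cost has three parts.

- The initial ages $y_i,y_j$ contribute at most $\kappa_{ij}v_j(y_j)$. Before their first updates, user $i$ loses no packet, and user $j$ loses one only if their first packets collide.
- By (5), the rest of the dropped value in the first $\tau'$ slots has mean at most $C\epsilon\,E[\tau'(\epsilon^{-1}+\tau')]\le C/\epsilon$.
- All post-action ages are then at most $C/\epsilon+\tau'$. By (8) for $h_\beta$, the continuation costs at most $J_\beta(\mathbf 0)+C/\epsilon$ in expectation.

Finally, take a sequence $\beta\to1$ along which $(1-\beta)J_\beta(\mathbf 0)\to\gamma$ and $h_\beta\to h$ at every integer point. Equation (10) involves finitely many terms, so it yields (7). The bounds pass to the limit. ∎

To turn regrets into a gap, we need to know how often an age vector occurs.

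**Theorem 4.** *Let $\theta$ be an index algorithm and let $t\ge\|\mathbf x\|$. Then*
$$P[\mathbf X(t)=\mathbf x]\le C\epsilon^Ne^{-c\epsilon\|\mathbf x\|}.\tag{11}$$
*Suppose also that there are $n$ vectors $\mathbf x$, each with distinct coordinates and $\|\mathbf x\|\le B/\epsilon$, at which the decision of $\theta$ for $S=\{1,2\}$ has regret at least $r$. Then*
$$\Delta(\theta)\ge c\,e^{-CB}\,\epsilon^{N+2}\,nr.\tag{12}$$

*Proof.* The event $\mathbf X(t)=\mathbf x$ requires an update of each user $i$ in slot $t-x_i$, so the coordinates must be distinct. If $m$ is the oldest user, none of the other $\|\mathbf x\|-N$ slots in $[t-\|\mathbf x\|,t)$ can have $S=\{m\}$. The probability is therefore at most $(\prod_ip_i)(1-\sigma_m)^{\|\mathbf x\|-N}$, which gives (11).

Conversely, the event occurs if $S(t-x_i)=\{i\}$ for all $i$ and the other slots of that interval are empty. By (2), this has probability at least $c\epsilon^Ne^{-CB}$. Independently, $S(t)=\{1,2\}$ with probability at least $c\epsilon^2$. Theorem 2 now gives (12). ∎

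### C. Bounding the gap of index algorithms

An index algorithm compares two users without looking at a third. By (9), this is a mistake when their rates differ. Leaving the faster user unserved creates a larger risk of collision with an old third user.

**Theorem 5.** *Suppose that $N\ge3$ and the rates are not all equal. Then every index algorithm satisfies $\Delta(\theta)\ge c\epsilon^2$, for all $\epsilon\in(0,1]$.*

*Proof.* Label the users so that $\rho_1>\rho_2$. Since $c\epsilon\le\kappa_{ij}\le1$, there is a constant $\eta>0$ with
$$\kappa_{13}-\kappa_{23}=\kappa_{13}\kappa_{23}\Big(\frac1{p_2}-\frac1{p_1}\Big)\ge5\eta\epsilon .$$
Let $M$ be a large constant with $\eta M\ge C_0+1$. Consider age vectors in which users $4,\dots,N$ are young and
$$\frac M{\epsilon^2}\le v_1\le\frac{2M}{\epsilon^2},\qquad\frac{\eta M}\epsilon\le v_2-v_1\le\frac{2\eta M}\epsilon .\tag{13}$$
For $S=\{1,2\}$, the advantage of updating user 1 over user 2 in (7) is
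$$\Gamma(\mathbf x)=v_1-v_2+h(\mathbf x^{(2)})-h(\mathbf x^{(1)}).$$

If user 3 is young, (9) for the pair $\{1,2\}$ puts both values of $h$ in $[0,C_0/\epsilon]$. Hence $\Gamma\le-1/\epsilon$.

If instead $v_2\le v_3\le2v_2$, apply (9) to $\mathbf x^{(2)}$ with the pair $\{1,3\}$, and to $\mathbf x^{(1)}$ with the pair $\{2,3\}$. This gives
$$\Gamma\ge(\kappa_{13}-\kappa_{23})v_1-(1+\kappa_{23})(v_2-v_1)-\frac{C_0}\epsilon\ge\frac{5\eta M-4\eta M-C_0}\epsilon\ge\frac1\epsilon .$$

The decision of an index algorithm for $S=\{1,2\}$ depends only on $(x_1,x_2)$. So, for each pair satisfying (13), it has regret at least $1/\epsilon$ throughout one of the two ranges of $x_3$.

It remains to count. Consecutive values of $v_i$ differ by $w_i/(\epsilon\rho_i)$. For $M$ large, there are at least $1/\epsilon$ choices of $x_1$, each with at least one choice of $x_2\ne x_1$. Each further coordinate has at least $2N/\epsilon$ admissible values, of which at least $1/\epsilon$ differ from the earlier coordinates. All coordinates are at most $B/\epsilon$ for a constant $B$. Apply (12) with $n\ge\epsilon^{-(N-1)}$ and $r=1/\epsilon$. ∎

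Next, we show that this order is attained.

**Theorem 6.** *For all $N\ge2$ and $\epsilon\in(0,1]$, we have $\Delta(\theta_L)\le C\epsilon^2$. If $a_1=\dots=a_N$, then also $\Delta(\theta_W)\le C\epsilon^2$. Moreover, for any weights,*
$$\mathscr A^*=\sum_i\frac{w_i}{p_i}+\sum_{i<j}\frac{p_ip_j}{p_i^2/w_i+p_j^2/w_j}+O(\epsilon).\tag{14}$$

*Proof.* Both algorithms, under the stated conditions, choose a user $d$ with $v_d\ge\max_{j\in S}v_j-C/\epsilon$. This is clear for $\theta_L$. For $\theta_W$, suppose that all $a_i=a$ and $v_j-v_i\ge a/\epsilon$. Then $z_j-z_i\ge a\epsilon$, and (1) gives
$$\epsilon^2(I_j-I_i)>\frac{(z_j-z_i)z_j}{2a}-\frac{p_jz_j}2\ge0 ,$$
so $i$ is not chosen over $j$.

The regret of $d$ is $\max_{j\in S}\{v_j-v_d+h(\mathbf x^{(d)})-h(\mathbf x^{(j)})\}$. Consider the vectors with $m-1<\epsilon\|\mathbf x\|\le m$, for an integer $m\ge1$. By (8), the regret there is at most $Cm/\epsilon$. It is zero unless two distinct users $i,j\in S$ have $|v_i-v_j|\le Cm/\epsilon$.

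For a given pair $i,j$, at most $Cm(m/\epsilon)^{N-1}$ of these vectors satisfy this inequality, and both users have arrivals with probability at most $\epsilon^2$. The event $\|\mathbf X(t)\|>t$ has probability exponentially small in $t$, so its contribution vanishes as $t\to\infty$. By (11),
$$\limsup_{t\to\infty}E[R_t]\le C\sum_{m\ge1}\epsilon^2\cdot\frac m\epsilon\cdot m\Big(\frac m\epsilon\Big)^{N-1}\epsilon^Ne^{-cm}\le C\epsilon^2 .$$
Theorem 2 gives both bounds on the gap.

For (14), it suffices to evaluate (6) for $\theta_L$. Three or more packets arrive with probability $O(\epsilon^3)$. So, for large $t$,
$$E[\ell_t]=\sum_{i<j}p_ip_j\,E\big[\min\{v_i(X_i(t)),v_j(X_j(t))\}\big]+O(\epsilon).$$
Let $Z_i(t)\le X_i(t)$ be the age that user $i$ would have if all its packets were delivered. The $Z_i(t)$ are independent and converge to geometric variables with parameters $p_i$. Also, $\limsup_tE[X_i(t)-Z_i(t)]\le1/\sigma_i-1/p_i\le C$.

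By (3), we may therefore replace the values $v_i(X_i(t))$ by independent exponentials with means $w_i/p_i^2$. This changes each expected minimum by $O(1/\epsilon)$, and (14) follows. ∎

The second sum in (14) is the leading cost of contention, and it does not depend on $\epsilon$. The Whittle index loses an amount of this same order unless all $a_i$ are equal.

**Theorem 7.** *If the $a_i$ are not all equal, then $c\le\Delta(\theta_W)\le C$ for all $\epsilon\in(0,1]$.*

*Proof.* The upper bound follows from (6) and $\gamma\ge0$.

For the lower bound, assume $a_1>a_2$ and fix $1<r_1<r_2<\sqrt{a_1/a_2}$. Consider vectors with $M\le z_2\le2M$ and $r_1z_2\le z_1\le r_2z_2$, in which all other users are young. If the constant $M$ is large, (1) gives
$$\epsilon^2(I_2-I_1)\ge\frac{z_2^2}2\Big(\frac1{a_2}-\frac{r_2^2}{a_1}\Big)-r_2z_2>0 .$$
So $\theta_W$ updates user 2 when $S=\{1,2\}$. By (9), its regret is at least
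$$v_1-v_2-C_0/\epsilon\ge\big((r_1-1)M-C_0\big)/\epsilon^2\ge\epsilon^{-2}.$$

For $M$ large, each coordinate in turn has at least $2N/\epsilon$ admissible values. Hence at least $\epsilon^{-N}$ of these vectors have distinct coordinates, and (12) gives the claim. ∎

### D. Deriving an optimal index for two users

Let $N=2$ and $b_i=w_i/p_i$. Label the users so that $\delta:=b_1-b_2\ge0$. Put $s=1-q_1q_2=p_2+p_1q_2$, and let $\tau$ be geometric with parameter $s$.

Let $\mathcal C$ be the set of non-decreasing functions $\alpha:\{0,1,\dots\}\to[0,\delta]$ with $\alpha(0)=0$. Define
$$(\Phi\alpha)(y)=\frac{p_1}s\,E\big[q_2\alpha(y+\tau)+p_2\min\{b_2y+\alpha(y+\tau),\,\delta\tau\}-\alpha(\tau)\big].$$

**Theorem 8.** *The map $\Phi$ has a unique fixed point $\alpha$ in $\mathcal C$, and its iterates converge to $\alpha$ geometrically. The algorithm with indices*
$$f_1(x)=b_1x,\qquad f_2(x)=b_2x+\alpha(x)$$
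*is optimal. For a suitable solution of (7), updating the user with the smaller index when $S=\{1,2\}$ has regret $|f_1(x_1)-f_2(x_2)|$.*

*Proof.* Let $\alpha\in\mathcal C$. Then $\Phi\alpha$ is non-decreasing, and $(\Phi\alpha)(0)=0$ because $\alpha(\tau)\le\delta\tau$. Since $p_1<s$, we also have $\Phi\alpha\le\frac{p_1}s(q_2\delta+p_2\delta/s)\le\delta$. So $\Phi$ maps $\mathcal C$ into itself.

For $e=\alpha-\alpha'$ with $\alpha,\alpha'\in\mathcal C$, the span $\sup e-\inf e$ is a complete metric on $\mathcal C$. The interval $[\inf e,\sup e]$ contains zero, so it also contains the difference of the two minima in $\Phi\alpha$ and $\Phi\alpha'$. The term $\alpha(\tau)$ does not depend on $y$. Hence $\Phi$ is a contraction with modulus $p_1/s<1$.

For the fixed point $\alpha$, define
$$G(\mathbf x)=p_1q_2\,\alpha(x_2)+p_1p_2\min\{f_1(x_1),f_2(x_2)\},$$
$$\gamma=E[G(\tau\mathbf 1)],\qquad h(\mathbf y)=\frac{E[G(\mathbf y+\tau\mathbf 1)]-\gamma}s .$$
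The function $h$ is non-negative and non-decreasing, with at most linear growth. Since $f_2(\tau)\le f_1(\tau)$, we have $h(y,0)=0$ and $h(0,y)=(\Phi\alpha)(y)=\alpha(y)$.

Conditioning on whether $\tau=1$ gives
$$h(\mathbf y)+\gamma=G(\mathbf x)+q_1q_2h(\mathbf x),\qquad\mathbf x=\mathbf y+\mathbf 1 .$$
This is (7). Indeed, the minimum in (7) is $\alpha(x_2)$ for $S=\{1\}$ and zero for $S=\{2\}$. For $S=\{1,2\}$, updating user 1 costs $f_2(x_2)$ and updating user 2 costs $f_1(x_1)$. Theorem 2 completes the proof. ∎

By Theorem 7, the Whittle index can be optimal only if $w_i\propto p_i^2$. In that case we need sharper information on $\alpha$.

**Theorem 9.** *Let $w_i=p_i^2$ and $p_1>p_2$, so that $b_i=p_i$ and $\delta=p_1-p_2$. Then $\bar\alpha:=\sup_y\alpha(y)<\delta/2$. Moreover, uniformly in $y$,*
$$\frac{\alpha(y)}\delta=\varphi(p_2y)+O(\epsilon),\quad\text{where}\quad\varphi(\xi)=\frac{\rho_1(1-e^{-\mu\xi})}{2(\rho_1+\rho_2)},\quad\mu=\frac{\rho_1+\rho_2}{\rho_1-\rho_2}.$$

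*Proof.* Define
$$u=\bar\alpha-\alpha,\qquad U(y)=E[u(y+\tau)],\qquad g(y)=E\big[(\delta\tau-p_2y-\alpha(y+\tau))^+\big].$$
The fixed-point equation reads
$$\alpha(y)=\frac{p_1}s\Big(q_2E[\alpha(y+\tau)]+\frac{p_2\delta}s-p_2g(y)-E[\alpha(\tau)]\Big).$$
Let $y\to\infty$, and then subtract the equation from its limit. Using $s+p_1p_2=p_1+p_2$, we obtain
$$(p_1+p_2)\bar\alpha=\frac{p_1p_2\delta}s+p_1U(0),\qquad u(y)=\frac{p_1}s\big(q_2U(y)+p_2g(y)\big).\tag{15}$$
Consequently,
$$U(y)=su(y+1)+q_1q_2U(y+1)=q_2U(y+1)+p_1p_2g(y+1).$$
Since $U$ is bounded, iteration gives
$$U(y)=p_1E[g(y+\tau')],\tag{16}$$
where $\tau'$ is geometric with parameter $p_2$ and independent of $\tau$.

*The bound on $\bar\alpha$.* Let $\mathcal E$ be $p_2$ times a sum of $\tau'$ independent unit exponentials. Then $\mathcal E$ is a unit exponential, and $E[\mathcal E\mid\tau']=p_2\tau'$. Since $\alpha\ge0$, Jensen's inequality gives
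$$E[g(\tau')]\le E[(\delta\tau-\mathcal E)^+]=\frac\delta s-\frac{e^\delta-1}{s+e^\delta-1}\le\frac\delta s-\frac{\delta+\delta^2/2}{s+\delta+\delta^2/2}.$$
By (15) and (16), it therefore suffices to prove
$$(p_1+p_2)(2p_1-s)(s+\delta+\delta^2/2)<p_1^2s(2+\delta).$$
Put $p_1=p$ and $p_2=rp$, with $0<r<1$. After division by $p^3$, this inequality becomes $F(p)>0$, where
$$F(p)=(1+r-rp)\big(2+(1-r)p\big)-(1+r)(1-r+rp)\Big(2-rp+\frac{(1-r)^2p}2\Big).$$
This quadratic has $F(0)=2r(1+r)$ and $F(1)=(1-r)^3/2$. Its coefficient $F_2$ of $p^2$ is at most $r^2(1+r)\le F(0)$. Hence
$$F(p)=(1-p)\big(F(0)-pF_2\big)+pF(1)>0 .$$

*The limit.* We have $\delta/s=1/\mu+O(\epsilon)$ and $0\le\alpha\le\delta$. By (3), uniformly in $y$,
$$g(y)=\frac{e^{-\mu p_2y}}\mu+O(\epsilon),\qquad E[g(y+\tau')]=\frac{e^{-\mu p_2y}}{\mu(\mu+1)}+O(\epsilon).$$
Substitute these into (15) and (16), and use $\frac{p_1}{\mu(\mu+1)}+\frac{p_2}\mu=\frac\delta2$. This gives
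$$\frac{u(y)}\delta=\frac{\rho_1e^{-\mu p_2y}}{2(\rho_1+\rho_2)}+O(\epsilon).$$
The claim follows from $\alpha(y)=u(0)-u(y)$. ∎

### E. Characterizing the gap of the Whittle index

For two users with $w_i\propto p_i^2$, the Whittle algorithm and the optimal algorithm can disagree only in a narrow strip of ages. For some rate ratios, that strip contains no integer point.

**Theorem 10.** *Let $N=2$, $a_1=a_2$ and $\rho_1>\rho_2$.*

1. *If $\rho_1/\rho_2=k/l$ for positive integers with $k-l\le2$, then $\Delta(\theta_W)=0$ for all $\epsilon\in(0,1]$.*
2. *If $\rho_1/\rho_2$ is irrational, then $\Delta(\theta_W)>0$ for all $\epsilon\in(0,1]$.*
3. *For every ratio not covered by part 1, $\Delta(\theta_W)\ge c\epsilon^2$ for all sufficiently small $\epsilon$.*

*Proof.* The weights are $a_1/\epsilon^2$ times $p_i^2$. We work with the weights $p_i^2$ and multiply regrets by $a_1/\epsilon^2$ at the end. Describe an age vector by
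$$\xi=p_2x_2,\qquad\omega=\frac{p_1x_1-p_2x_2}\delta=\frac{\rho_1x_1-\rho_2x_2}{\rho_1-\rho_2}.$$
Note that $\omega$ does not depend on $\epsilon$. Direct substitution gives
$$\frac{f_1-f_2}\delta=\omega-\frac{\alpha(x_2)}\delta,\qquad\frac{I_1-I_2}\delta=\Big(\omega-\frac12\Big)\xi+\omega\Big(1-\frac{p_1}2+\frac{\omega\delta}2\Big).\tag{17}$$

*Part 1.* If $\omega\ge1/2$, both differences in (17) are positive, the first by Theorem 9. If $\omega\le0$, then $f_1\le f_2$. In that case also $I_1<I_2$, because $I_i=(p_ix_i)^2/2+(1-p_i/2)p_ix_i$.

So $\theta_W$ has zero regret unless $0<\omega<1/2$. But $\omega=(kx_1-lx_2)/(k-l)$ is a multiple of $1/2$. By Theorem 2, the gap is zero.

*Part 2.* The multiples of an irrational number are equidistributed modulo one [16]. Hence, for each non-empty open interval in $(0,1/2)$, the values $x_2$ for which some $x_1$ puts $\omega$ in that interval have positive density.

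Choose an interval whose closure lies in $(\bar\alpha/\delta,1/2)$. For a sufficiently large such $x_2$, we have $x_1\ne x_2$, and (17) gives $f_1>f_2$ but $I_1<I_2$. By (12), the gap is positive.

*Part 3.* Let $\psi(\xi)=\xi/(2+2\xi)$. For $0<\omega<1/2$, (17) and Theorem 9 give
$$\frac{f_1-f_2}\delta=\omega-\varphi(\xi)+O(\epsilon),\qquad\frac{I_1-I_2}\delta=(1+\xi)\big(\omega-\psi(\xi)\big)+O(\epsilon).$$
We find $\xi_0>0$ and $\omega_0$ with two properties. First, $\omega_0$ lies strictly between $\varphi(\xi_0)$ and $\psi(\xi_0)$. Second, every neighborhood of $\omega_0$ is attained by $\omega$ for a positive density of values $x_2$.

For an irrational ratio, take $\omega_0\in(\varphi(\infty),1/2)$ and $\xi_0$ large.

For a ratio $k/l$ in lowest terms with $k-l\ge3$, take $\omega_0=1/(k-l)$. This value is attained for all $x_2$ in one residue class modulo $k$. We have $\psi(\xi^*)=\omega_0$ at $\xi^*=2/(k-l-2)$. The exponential of a non-zero rational number is irrational [16], so $\varphi(\xi^*)$ is irrational and differs from $\omega_0$. Since $\psi$ is strictly increasing, a point $\xi_0$ slightly to one side of $\xi^*$ works.

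Fix a small neighborhood of $(\xi_0,\omega_0)$. For small $\epsilon$, at least $c/\epsilon$ age vectors map into it. They have distinct coordinates of size $O(1/\epsilon)$. At each of them, $\theta_W$ chooses the wrong user and $|f_1-f_2|\ge c\delta$. With the original weights, the regret is at least $c/\epsilon$. Then (12) gives $\Delta(\theta_W)\ge c\epsilon^2$. ∎

The restriction to small $\epsilon$ in part 3 is necessary. Take $p_1/p_2=7/4$. The only value of $\omega$ in $(0,1/2)$ is $1/3$, and it requires $x_2\ge5$. As $p_1\to1$, we have $g(y)\le E[(\delta\tau-p_2)^+]\to0$ for $y\ge1$. So (15) and (16) give $\alpha(y)/\delta\to4/11>1/3$, uniformly in $y\ge1$. At $\omega=1/3$, the second expression in (17) is at most $-2/7+o(1)$. Both algorithms then update user 2, and $\theta_W$ is optimal for $p_1$ close to one.

We can now state the full result.

**Theorem 11.** *Let $N\ge2$, $w_i>0$ and $p_i=\epsilon\rho_i$ with $\rho_i\in(0,1)$.*

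1. *If the ratios $w_i/\rho_i^2$ are not all equal, then $c\le\Delta(\theta_W)\le C$ for all $\epsilon\in(0,1]$.*
2. *Suppose that these ratios are equal. If all rates are equal, or if $N=2$ and $\rho_1/\rho_2=k/l$ for positive integers with $|k-l|\le2$, then $\Delta(\theta_W)=0$ for all $\epsilon\in(0,1]$.*
3. *In all other cases, $c\epsilon^2\le\Delta(\theta_W)\le C\epsilon^2$. The lower bound holds for all $\epsilon\in(0,1]$ if $N\ge3$, and for all sufficiently small $\epsilon$ if $N=2$.*

*In particular, if the weights are equal or if $N\ge3$, the Whittle index algorithm is optimal if and only if all users have the same rate and the same weight.*

*Proof.* Part 1 is Theorem 7. Part 3 follows from Theorems 5, 6 and 10.

In part 2, the case of unequal rates is Theorem 10. If the rates are equal, the users are identical and $\theta_W$ updates the oldest user with an arrival. This is optimal by [4, Lemma 21]. It also follows from Theorem 2, since the function $h$ of Theorem 3 is then symmetric and non-decreasing.

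The last statement is the case $\epsilon=1$. ∎

## IV. Conclusion

For arrival rates strictly between zero and one, the Whittle index minimizes the total age only when the rates are equal. With unequal rates, the linear index reduces the gap in total age from $\Theta(1)$ to $O(\epsilon^2)$. With three or more users, no index improves on that order. Weights create further optimal regimes for the Whittle index, but only for two users and only at rational rate ratios.

Our constants depend on the network, so the bounds do not describe the limit of many users. Two weighted cases are also not classified here. For two users with $w_i\propto p_i^2$ and a reduced ratio $k/l$ with $|k-l|\ge3$, we have not listed the heavier loads at which the Whittle index is optimal. For $N\ge3$ with equal rates and unequal weights, the Whittle index is suboptimal, but we do not know whether another index can be optimal.
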